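\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NC}{\mathsf{NC}}
\newcommand{\MCV}{\mathrm{MCV}}
\newcommand{\LWE}{\mathrm{LWE}}
\newcommand{\LPN}{\mathrm{LPN}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\title{Conditional Parallel Lower Bounds for Improper Halfspace Learning
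and High-Accuracy Forster Transforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diakonikolas, Tzamos and Kane used Forster transforms to PAC learn halfspaces in
strongly polynomial time. Their learner is improper, which lets it avoid solving a
linear program. We ask whether improper learning also avoids the $\PP$-completeness
of linear programming. We show that it does not, provided that Learning with Errors
(LWE) or Learning Parity with Noise in dimension $n$ has hardness $2^{\Omega(n^\beta)}$
for some $\beta>1/2$. Under either assumption, if noiseless halfspaces over $\{0,1\}^d$
can be learned distribution-free, and the hypothesis evaluated, in polynomial size
and polylogarithmic depth, then all of $\PP$ has randomized circuits of
quasi-polynomial size and polylogarithmic depth. We restrict neither the form of the
hypothesis nor the way the sample is used. If LWE is exponentially hard, and circuit
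evaluation needs polynomial depth at quasi-polynomial size, then every
polynomial-size learner needs depth $d^{\Omega(1/(\log\log d)^4)}$, even to reach
expected error $0.49$. We also prove, with no cryptographic assumption, that computing
a $2^{-d^{\alpha}}$-approximate Forster transform is $\PP$-hard for every constant
$\alpha\in(0,1]$.
\end{abstract}

\section{Introduction}

\subsection{Halfspaces, Linear Programming and Parallel Learning}

A \emph{halfspace} is a function of the form $f(x)=\sgn(w\cdot x-t)$. Finding a
halfspace that agrees with a labeled sample is a linear program (LP), and every linear
feasibility problem can be posed in this way. A \emph{proper} learner, which must output
a halfspace, therefore inherits the difficulties of LP.

\paragraph{The Power of Improper Learning}
Diakonikolas, Tzamos and Kane~\cite{DTK23} showed that an \emph{improper} learner need
not inherit them. They learned halfspaces in strongly polynomial time when no such
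algorithm was known for LP. (Strongly polynomial LP algorithms have since been
announced~\cite{Ope26,LTF26}.) Their learner works in stages. Each stage applies a
Forster transform to the points that are still unclassified, and then classifies an
$\Omega(1/d)$ fraction of them. The final hypothesis is easy to evaluate in parallel.
Its construction is sequential, since each stage waits for the previous one.

\paragraph{Learning Halfspaces in Parallel?}
LP is $\PP$-hard~\cite{DLR79}, so it is not expected to have an algorithm with
polynomial work and polylogarithmic depth. Vitter and Lin~\cite{VL92} drew the
corresponding conclusion for proper learning. After~\cite{DTK23}, hardness of proper
learning is weak evidence about learning itself, and we are led to the following question:
\begin{center}
\emph{Can halfspaces be learned improperly with polynomial work and polylogarithmic depth?}
\end{center}

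The depth of evaluating the hypothesis has to be counted here. Otherwise the learner
could output its sample and leave all the work to the evaluator. We therefore use the
prediction model~\cite{PW90}, which merges the two phases.

\begin{definition}[Predictor]\label{def:pred}
A \emph{predictor} for halfspaces on $\{0,1\}^d$ with \emph{advantage} $\gamma$ is a
randomized Boolean circuit $\cL$ that reads $m$ labeled examples and one further point,
and has the following property. For every distribution $\mathcal D$ on $\{0,1\}^d$ and
every halfspace $f$, if $x_1,\dots,x_m,x$ are independent draws from $\mathcal D$, then
\[
\Pr\big[\cL\big((x_1,f(x_1)),\dots,(x_m,f(x_m)),x\big)=f(x)\big]\ \ge\ \tfrac12+\gamma .
\]
\end{definition}

A PAC learner followed by an evaluator for its hypothesis is a predictor with constant
advantage. The definition also covers the parallel version of the strongly polynomial
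model. Indeed, $r\le\poly(d)$ steps of $\poly(d)$ processors doing arithmetic on
$\poly(d)$-bit integers can be simulated in polynomial size and depth $r(\log d)^{O(1)}$.

\subsection{Forster Transforms at High Accuracy}

For an invertible matrix $A$ and a finite set $X\subset\R^d\setminus\{0\}$, write
$f_A(x)=Ax/\|Ax\|_2$ and $M_A(X)=|X|^{-1}\sum_{x\in X}f_A(x)f_A(x)^\top$.

\begin{definition}[\cite{For02,DTK23}]
The matrix $A$ is an \emph{$\eps$-approximate Forster transform} of $X$ if all
eigenvalues of $M_A(X)$ lie in $[(1-\eps)/d,(1+\eps)/d]$. It is \emph{exact} if $\eps=0$.
\end{definition}

The algorithm of~\cite{DTK23} uses $\poly(|X|,d,1/\eps)$ arithmetic operations.
Answering a question from that paper, Dadush and Ramachandran~\cite{DR24} made the
dependence on $1/\eps$ logarithmic. Exponentially small error is thus within reach of
sequential algorithms, which raises a second question:
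\begin{center}
\emph{Can high-accuracy Forster transforms be computed in polylogarithmic depth?}
\end{center}

\subsection{Our Results}

Our main result reduces circuit evaluation to improper halfspace learning. The analysis
of the reduction needs one of the following two assumptions.

\begin{assumption}[$\LWE(\beta)$ and $\LPN(\beta)$]\label{ass:crypto}
Consider independent samples $(a,\,a\cdot s+e)\in\Z_q^n\times\Z_q$, where $s$ is uniform
and common to all samples, $a$ is uniform, and $e\sim\chi$. Call $(q,\chi)$
\emph{$\beta$-hard} if there is $c>0$ such that, for all large $n$, no circuit of size
$2^{cn^\beta}$ distinguishes these samples from uniform ones with advantage more than
$2^{-cn^\beta}$. Only the size of the circuit limits the number of samples.
\begin{itemize}
\item $\LWE(\beta)$ states that some $(q,\chi)$ is $\beta$-hard, where
$8\le q\le\poly(n)$ is a power of two and $\chi$ is a distribution on the integers in
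$(-q/8,q/8)$ that can be sampled in size $\poly(n)$.
\item $\LPN(\beta)$ states that $(2,\mathrm{Bernoulli}(\eta))$ is $\beta$-hard for some
dyadic constant $\eta\in(0,1/2)$.
\end{itemize}
\end{assumption}

A standard choice for LWE~\cite{Reg09} is $q=\Theta(n^2)$ with discrete Gaussian noise of
width $2\sqrt n$. Truncating this noise and sampling it to finite precision have
negligible effect. The best known attacks then take time $2^{\Omega(n)}$~\cite{HKM18},
so $\LWE(1)$ is consistent with current knowledge. For LPN the best known bound is
$2^{O(n/\log n)}$~\cite{BKW03}, which leaves every $\beta<1$ possible.

Let $\MCV_S$ be the problem of evaluating a given monotone circuit with $S$ gates and
constant inputs. This problem is $\PP$-complete under logspace reductions~\cite{Gol77}.

\begin{theorem}[Circuit Evaluation Reduces to Improper Learning]\label{thm:main}
Assume $\LWE(\beta)$ for some $\beta\in(1/2,1]$. For every $C\ge1$ there is $c_0>0$ such
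that the following holds for all large $d$. Let
\[
k=\Big\lfloor c_0\,\frac{(\log d)^{2-1/\beta}}{(\log\log d)^4}\Big\rfloor
\qquad\text{and}\qquad S=2^k .
\]
Suppose halfspaces on $\{0,1\}^d$ have a predictor of size $d^C$, depth $\Delta$ and
advantage $1/S$. Then a randomized circuit of size $d^{C+3}$ and depth
$\Delta+(\log d)^{O(1)}$ solves every instance of $\MCV_S$ with probability at least $2/3$.
Under $\LPN(\beta)$ in place of $\LWE(\beta)$, the same holds with
$S=2^{\lfloor k^{1/3}\rfloor}$.
\end{theorem}

We say that \emph{$\PP$ is polynomially sequential} if there is $\kappa>0$ such that, for
every constant $C'$ and all large $S$, no randomized circuit of size $2^{(\log S)^{C'}}$
and depth $S^\kappa$ solves $\MCV_S$. This is a worst-case assumption.

\begin{corollary}[Depth Lower Bounds]\label{cor:main}
Let $\beta\in(1/2,1]$, and consider predictors for halfspaces on $\{0,1\}^d$,
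$d=1,2,\dots$, of polynomial size and constant advantage.
\begin{enumerate}
\item[(a)] Assume $\LWE(\beta)$ or $\LPN(\beta)$. If their depth is polylogarithmic, then
every language in $\PP$ has randomized circuits of quasi-polynomial size and
polylogarithmic depth.
\item[(b)] Assume $\LWE(\beta)$ and that $\PP$ is polynomially sequential. Then their depth
is $2^{\Omega((\log d)^{2-1/\beta}/(\log\log d)^4)}$. For $\beta=1$ this is
$d^{\Omega(1/(\log\log d)^4)}$.
\end{enumerate}
\end{corollary}

Under the assumptions of part (b) with $\beta=1$, the polynomial depth of the learner
of~\cite{DTK23} is thus optimal up to a factor $O((\log\log d)^4)$ in the exponent.
The hard examples are Boolean and have no label noise. The bound therefore applies to
weakly polynomial learners, and to learners that tolerate random or Massart noise.

Our second result concerns the Forster transform itself and uses no cryptography.

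\begin{theorem}[High-Accuracy Forster Transforms are $\PP$-Hard]\label{thm:forster}
For every constant $\alpha\in(0,1]$, the following problem is $\PP$-hard under $\NC$
reductions. The input is a set of $\poly(d)$ nonzero points of $\Z^d$, of bit complexity
$\poly(d)$, that has an exact Forster transform. The output is any rational
$2^{-d^\alpha}$-approximate Forster transform of polynomial bit complexity.
\end{theorem}

\begin{remark}
The two theorems are independent. Theorem~\ref{thm:forster} does not apply to the
constant accuracy that the learner of~\cite{DTK23} needs. The halfspaces behind
Theorem~\ref{thm:main} are built with weights exponential in $S$, so that theorem gives
no bound for halfspaces with inverse polynomial margin.
\end{remark}

\subsection{Our Techniques}

\paragraph{What the Reduction Must Achieve}
The usual $\PP$-hardness proof turns a circuit into a short list of linear constraints.
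An improper learner can memorize this list, whether or not it is feasible. We need a
distribution on labeled examples with three properties. It can be sampled in parallel,
without evaluating the circuit. If the circuit is true, one halfspace gives the label of
\emph{every} example. If the circuit is false, the labels are hard to predict.

Computational secret sharing for monotone circuits has a similar shape, with the label
as the secret. However, its decoder performs a long chain of decryptions, and a halfspace
cannot do this.

\paragraph{Decryption is Usually a Low-Degree Polynomial}
We give each gate a secret key, which stays fixed across examples. The target halfspace
only has to exist, so its weights may depend on the keys and on the values of all gates.
Given the key, LWE decryption depends on a few sums of independent bits, and these sums
concentrate. Interpolating on their likely values gives a polynomial of degree roughly
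$\sqrt{n\log S}$ that decrypts exactly, except on rare \emph{atypical} ciphertexts. When
$\beta>1/2$, the number of monomials is far below the security level of the cipher.
These monomials are our coordinates.

The exceptions cannot be removed. If the polynomial always decrypted correctly, linear
algebra would break the cipher.

\paragraph{Repairing the Exceptions Through the Circuit}
We use the exceptions to carry the computation. Each gate has a channel, made of
ciphertexts under the keys of its inputs. The keys of the true inputs suffice to read it
exactly when the gate is true. The channel normally carries $0$. If some ciphertext under
the gate's own key is atypical, it carries the label. The channel of the output gate
always carries the label.

The halfspace reads the channels of the true gates, with rapidly decreasing weights.
Whenever a channel would be misread, an earlier channel carries the label and overrides it.
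So a true circuit gives perfectly separable data. If the circuit is false, a hybrid
argument erases the channels of the false gates one after another, including that of the
output. The true gates reveal the label only on the rare atypical examples.

\paragraph{Circuits Inside a Forster Transform}
For Theorem~\ref{thm:forster}, we use points very close to the coordinate axes. Isotropy
forces the logarithm of each axis's scaling to be close to the average of a maximum and a
minimum of earlier ones. Short chains of such averages simulate OR and AND. A stability
lemma shows that every sufficiently accurate transform reveals these scalings.

\subsection{Related Work}

\paragraph{Lower Bounds for Parallel Learning}
The earlier bounds that we know restrict the learner. That of~\cite{VL92} restricts the
hypothesis. Long and Servedio~\cite{LS13} and Karbasi and Larsen~\cite{KL24} bound the
number of rounds of boosting with a black-box weak learner. Daniely and
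Feldman~\cite{DF19} and Dagan and Feldman~\cite{DF20} rule out efficient non-adaptive
statistical query learners for halfspaces. A predictor sees the whole sample and may
process it in any way, so it falls outside these models.

\paragraph{Cryptographic Hardness of Learning}
The use of cryptography against improper learners goes back to Kearns and
Valiant~\cite{KV94}. LWE and monomial embeddings were used for halfspaces with noisy labels
in~\cite{DKMR22,Tie23}. Those results rule out polynomial time altogether, whereas our
problem has a polynomial time algorithm. As in~\cite{DLS14}, we use the learner to tell
realizable data from unpredictable data.

\paragraph{Ingredients from Earlier Work}
The gate-by-gate sharing and the order of the hybrids follow Yao's computational secret
sharing scheme (see~\cite{VNS03}). That scheme passes keys along the circuit. Ours passes
only the repair messages described above. Parallel garbling of sequential circuits appears
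in~\cite{AIK06}, and Bitansky et al.~\cite{BGJ16} combine cryptography with worst-case
sequentiality to build time-lock puzzles. Interpolation on the likely values of a sum is
used by Alman and Williams~\cite{AW15,AW17}. Encoding priorities by geometric weights is
standard; see, e.g.,~\cite{Bei94}.

\paragraph{Forster Transforms}
Faster sequential algorithms appear in~\cite{DR24,JLT25}. Our averaging equations are a
special case of the max-balancing conditions of Schneider and Schneider~\cite{SS91}. Our
stability lemma adapts the estimate in~\cite[Section 3]{DTK23} of the mass that moves when
a subspace is stretched.

\subsection{Organization}

Section~\ref{sec:prelim} fixes notation and defines the kind of cipher we need.
Section~\ref{sec:reduction} gives the reduction, and Section~\ref{sec:pads} constructs the
ciphers. Section~\ref{sec:full} combines them to prove Theorem~\ref{thm:main} and
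Corollary~\ref{cor:main}. Section~\ref{sec:forster} proves Theorem~\ref{thm:forster}, and
Section~\ref{sec:conc} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation}
Logarithms are in base two. Circuits are non-uniform, have fan-in two, and may read
uniformly random bits. Their size counts both gates and inputs. We use Hoeffding's
inequality: a sum of $n$ independent bits exceeds its mean by $T$ or more with probability
at most $e^{-2T^2/n}$, and the same holds for the lower tail.

\paragraph{Monotone Circuits}
An instance $\Gamma$ of $\MCV_S$ has nodes $0,1,\dots,S+1$. Node $0$ is false and node $1$
is true. Each other node is a \emph{gate}, the AND or the OR of two earlier nodes. The output
is the gate $o=S+1$.

We give each gate two \emph{rules}, which are pairs of earlier nodes. Both rules of
$i\wedge j$ are $(i,j)$. The rules of $i\vee j$ are $(i,i)$ and $(j,j)$. Thus a gate is true
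if and only if one of its rules consists of true nodes. A rule $(i,j)$ has two \emph{slots},
\emph{owned} by $i$ and by $j$ respectively. There are $4S$ slots, and $o$ owns none.

\paragraph{Pads}
We encrypt a message in $\Z_4$ by adding a pseudorandom group element to it.

\begin{definition}[Pad]\label{def:pad}
A \emph{pad} of length $N$, degree $K\ge3$ and failure probability $\delta$ consists of a
finite abelian group $G$ whose elements are encoded as distinct $N$-bit strings, an injection
$\iota:\Z_4\to G$, and a distribution on keys. Each key $s$ comes with a distribution
$\cZ_s$ on $G$, a set $\cT_s\subseteq G$ of \emph{typical} elements, and real $N$-variate
polynomials $P_{s,\mu}$, $\mu\in\Z_4$, of degree at most $K$, such that:
\begin{enumerate}
\item[(i)] $\Pr_{z\sim\cZ_s}[z\notin\cT_s]\le\delta$;
\item[(ii)] $P_{s,\mu}(z+\iota(\mu'))=\mathbf 1\{\mu=\mu'\}$ for all $z\in\cT_s$ and
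$\mu,\mu'\in\Z_4$.
\end{enumerate}
The pad has \emph{cost} $Q$ if circuits of size $Q$ can sample a key, sample a uniform element
of $G$, compute $\iota$, add in $G$, and, given $s$, sample from $\cZ_s$ and test membership
in $\cT_s$. It is \emph{$B$-secure} if no circuit of size $B$ distinguishes independent
samples of $\cZ_s$, for one random key $s$, from independent uniform elements of $G$ with
advantage more than $1/B$.
\end{definition}

We also use a \emph{trivial key} $\bot$, for which $\cZ_\bot$ is the point mass at $0$ and
$\cT_\bot=\{0\}$. Property (ii) holds for it as well, since a product of three literals
separates any one of the four strings $\iota(\mu)$ from the others.

\section{From Circuits to Labeled Examples}\label{sec:reduction}

Throughout this section we fix a pad, a number of gates $S$, and a dimension
\begin{equation}\label{eq:dim}
d\ \ge\ 2S\,(2N+1)^{2K}.
\end{equation}

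\subsection{Algorithm Pseudocode}

Algorithm~\ref{alg:example} draws one labeled example. There are $2S$ rules, and each
contributes at most $(2N+1)^{2K}$ monomials. By~\eqref{eq:dim}, the example fits in
$\{0,1\}^d$.

\begin{algorithm}[ht]
\caption{Drawing a labeled example}\label{alg:example}
\begin{algorithmic}[1]
\Function{Example}{circuit $\Gamma$, keys $s_0,\dots,s_{S}$}
\State Draw $y\in\{\pm1\}$ uniformly.
\State For each slot $\sigma$, with owner $i$, draw $z_\sigma\sim\cZ_{s_i}$.
\State For each node $i<o$, set $\phi_i\gets1$ if $i$ owns a slot $\sigma$ with
$z_\sigma\notin\cT_{s_i}$, and $\phi_i\gets0$ otherwise.
\State Set $\phi_o\gets1$.
\For{each gate $g$ and each rule of $g$, with slots $\sigma,\sigma'$}
\State\label{line:share} Draw $u_\sigma\in\Z_4$ uniformly and set
$u_{\sigma'}\gets\phi_g\,y-u_\sigma \bmod 4$.
\EndFor
\State For each slot $\sigma$, set $c_\sigma\gets z_\sigma+\iota(u_\sigma)$.
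\State For each rule, list the values of all monomials of degree at most $2K$ in the $2N$
bits of its two ciphertexts $c_\sigma,c_{\sigma'}$.
\State Concatenate these lists and append zeros to obtain $x\in\{0,1\}^d$.
\State\Return $(x,y)$
\EndFunction
\end{algorithmic}
\end{algorithm}

We call a node $i$ \emph{flagged} if $\phi_i=1$, and we call the $u_\sigma$ \emph{shares}.

Given a predictor $\cL$ that reads $m$ examples, a \emph{trial} proceeds as follows. Set
$s_1=\bot$ and draw the other keys independently. Call \textsc{Example} independently $m+1$
times with these keys. Give $\cL$ the first $m$ examples and the last point. The trial
\emph{succeeds} if $\cL$ outputs the last label.

The flags depend on the elements $z_\sigma$ and not on the shares. Hence each line of
Algorithm~\ref{alg:example} treats all slots or nodes at once, and nothing is propagated
through $\Gamma$. Looking up an owner's key or collecting a flag takes depth $O(\log S)$.
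So a trial is computed, with $\Gamma$ as its input, by a circuit of
\begin{equation}\label{eq:cost}
\text{size }\ \mathrm{size}(\cL)+(m+1)\big(\poly(S,Q)+2Kd\big)
\quad\text{and depth }\ \mathrm{depth}(\cL)+O\big(Q+\log (SK)\big).
\end{equation}
We take the polynomial here large enough that the size bound also covers the modified trials
in the proof of Proposition~\ref{prop:false}.

\subsection{Case I: The Circuit is True}

\begin{proposition}\label{prop:true}
Suppose $\Gamma$ is true. For every choice of keys with $s_1=\bot$, there is $w\in\R^d$
such that $y\,(w\cdot x)>0$ for every possible output $(x,y)$ of
Algorithm~\ref{alg:example}. Consequently, if $\cL$ has advantage $\gamma$, a trial succeeds
with probability at least $1/2+\gamma$.
\end{proposition}

\begin{proof}
For each true gate $g$, fix a rule $(i,j)$ of $g$ with $i$ and $j$ true, and let
$\sigma,\sigma'$ be its slots. Define
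\[
R_g=\sum_{\mu\in\Z_4}P_{s_i,\mu}(c_\sigma)\,
\Big(P_{s_j,\,1-\mu}(c_{\sigma'})-P_{s_j,\,-1-\mu}(c_{\sigma'})\Big).
\]
This polynomial has degree at most $2K$ in $(c_\sigma,c_{\sigma'})$, so it is a linear
function of $x$. If neither $i$ nor $j$ is flagged, then $z_\sigma$ and $z_{\sigma'}$ are
typical. Property (ii) of the pad then gives
\begin{equation}\label{eq:read}
R_g=\mathbf 1\{u_\sigma+u_{\sigma'}\equiv1\}-\mathbf 1\{u_\sigma+u_{\sigma'}\equiv-1\}
=\phi_g\,y .
\end{equation}
Choose $W\ge2$ so that $|R_g|\le W-1$ for all true gates $g$ and all ciphertexts. Define $w$ by
\[
w\cdot x=\sum_{g\text{ a true gate}}W^{-g}R_g .
\]

Consider any output of the algorithm. Let $h$ be the first node that is both true and
flagged. It exists because $o$ is true and flagged. It is a gate because node $1$ is never
flagged. For a true gate $g\le h$, the two nodes of its chosen rule are true and precede $h$,
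so they are not flagged. By~\eqref{eq:read}, $R_g=0$ for all true gates $g<h$, and $R_h=y$.
Therefore
\[
y\,(w\cdot x)\ \ge\ W^{-h}-(W-1)\sum_{g=h+1}^{o}W^{-g}\ =\ W^{-o}\ >\ 0 .
\]
Given the keys, the $m+1$ examples of a trial are thus independent, identically distributed,
and labeled by one halfspace. The last claim follows from Definition~\ref{def:pred}.
\end{proof}

\subsection{Case II: The Circuit is False}

\begin{proposition}\label{prop:false}
Suppose $\Gamma$ is false and the pad is $B$-secure, where $B$ is at least the size
in~\eqref{eq:cost}. Then a trial succeeds with probability at most
$1/2+2S\delta+(S+1)/B$.
\end{proposition}

\begin{proof}
For $0\le i\le o$, let $H_i$ be a trial with the following change. In all $m+1$ examples,
every ciphertext whose slot is owned by a false node smaller than $i$ is replaced by an
independent uniform element of $G$. Then $H_0$ is the real trial. We first observe:
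\begin{quote}
$(\ast)$ For any set of false gates $g\le i$, replacing $\phi_g y$ by $0$ in
Line~\ref{line:share} does not change the joint distribution of the labeled examples in $H_i$.
\end{quote}
Indeed, each rule of such a gate contains a false node smaller than $g$. So at least one of
its two shares is never used in $H_i$. Condition on the keys, the labels and all the
$z_\sigma$. Either share of a rule, taken alone, is uniform whatever their sum is, and
different rules use independent randomness. This proves $(\ast)$.

\emph{Consecutive hybrids.} Let $i<o$. If $i$ is true, then $H_i=H_{i+1}$. Suppose $i$ is
false. If it is a gate, apply $(\ast)$ to this gate in both $H_i$ and $H_{i+1}$. Node $0$ has
no rules, so in either case $\phi_i$ is now unused. The key $s_i$, and the elements
$z_\sigma$ in the slots owned by $i$, then affect the examples only through the sums
$c_\sigma=z_\sigma+\iota(u_\sigma)$. All shares can be computed without them.

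We build a distinguisher with $\Gamma$ and the values of its nodes hardwired. It draws all
keys except $s_i$. It uses its input samples as the elements $z_\sigma$ in the slots owned by
$i$, runs the rest of $H_i$, and accepts if the trial succeeds. On samples from $\cZ_{s_i}$ it
simulates $H_i$. On uniform samples, the corresponding ciphertexts are uniform and independent
of everything else, so it simulates $H_{i+1}$. By security, the two success probabilities
differ by at most $1/B$.

\emph{The last hybrid.} In $H_o$, apply $(\ast)$ to all false gates, which include $o$. The
last label $y$ now affects the input of $\cL$ only through the products $\phi_g y$ for true
gates $g$. Let $E$ be the event that some true gate is flagged in the last example. It is
determined by the keys and the $z_\sigma$, so it is independent of $y$. Since $o$ is false,
$E$ requires an atypical $z_\sigma$, and so $\Pr[E]\le4S\delta$. Conditioned on the
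complement of $E$, the input of $\cL$ is independent of the uniform sign $y$. Hence $H_o$
succeeds with probability at most
\[
\tfrac12(1-\Pr[E])+\Pr[E]\ \le\ \tfrac12+2S\delta .
\]
Adding the $o=S+1$ hybrid steps completes the proof.
\end{proof}

\section{Low-Degree Decryption}\label{sec:pads}

In this section $1\le k\le n$ is an integer and $T=\lceil2\sqrt{nk}\,\rceil$. For a sum $t$ of
$n$ independent bits, the \emph{window} of $t$ is the set of integers within $T$ of its mean.
By Hoeffding's inequality, $t$ falls outside its window with probability at most $2e^{-8k}$.
The window has at most $2T+1$ elements. So every function on it agrees with a polynomial of
degree at most $2T$.

\begin{lemma}\label{lem:lwe}
Under $\LWE(\beta)$, for large $n$, there is a $(2^{cn^\beta}/\poly(n))$-secure pad with
length and cost $\poly(n)$, degree $O(\sqrt{nk}\log n)$, and failure probability
$O(\log n)\,e^{-8k}$.
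\end{lemma}

\begin{proof}
Let $q=2^\ell$ and $G=\Z_q^n\times\Z_q$. Encode each coordinate by the $q$ indicators of its
possible values, so that $N=(n+1)q$. Any real function of a single coordinate is then linear
in the encoding. Let $\iota(\mu)=(0,\mu q/4)$, let $s\in\Z_q^n$ be uniform, and let $\cZ_s$ be
the distribution of an LWE sample. Security follows from the assumption, with a factor
$\poly(n)$ lost in converting the encoding.

Fix $s$. For $0\le j<\ell$, let $t_j(a)$ be the number of indices $i$ for which binary digit
$j$ of $a_is_i\bmod q$ equals one. Each $t_j$ is linear in the encoding. For uniform $a$ it is
a sum of $n$ independent bits. Moreover,
\[
a\cdot s\equiv\sum_{j<\ell}2^j\,t_j(a)\pmod q .
\]
Call a residue \emph{small} if it has a representative in $(-q/8,q/8)$. Let $\cT_s$ consist of
the pairs $(a,b)$ for which $b-a\cdot s$ is small and every $t_j(a)$ lies in its window. The
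first condition always holds under $\cZ_s$, so the failure probability is at most
$2\ell e^{-8k}$. The means of the $t_j$ can be computed from $s$ in size $\poly(n,q)$, so the
cost is $\poly(n)$.

For $\tau$ in the window of $t_j$, let $L_{j,\tau}$ be a polynomial of degree at most $2T$
that equals one at $\tau$ and zero on the rest of the window. Define
\[
P_{s,\mu}(a,b)=\sum_{\tau_0,\dots,\tau_{\ell-1}}
\mathbf 1\Big\{\,b-\sum_{j}2^j\tau_j-\mu q/4\text{ is small}\Big\}
\prod_{j<\ell}L_{j,\tau_j}(t_j(a)),
\]
where each $\tau_j$ ranges over its window. The indicator depends only on the coordinate $b$,
so the degree is at most $2T\ell+1$. At a point $z+\iota(\mu')$ with $z\in\cT_s$, only the
term with $\tau_j=t_j(a)$ for all $j$ survives. It tests whether $e+(\mu'-\mu)q/4$ is small,
where $e$ is small. This holds exactly when $\mu=\mu'$.
\end{proof}

\begin{lemma}\label{lem:lpn}
Under $\LPN(\beta)$, for large $n$, there is a $2^{cn^\beta}$-secure pad with length and cost
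$\poly(n)$, degree $O(\sqrt{nk^3})$, and failure probability $O(k)\,e^{-8k}$.
\end{lemma}

\begin{proof}
Let $J=\lceil4k/(1/2-\eta)^2\rceil$ and $G=(\Z_2^n\times\Z_2)^{2J}$, with the natural encoding.
For a uniform key $s$, a draw from $\cZ_s$ consists of two blocks of $J$ LPN samples.
Security is immediate. Adding $\iota(\mu)$ adds the first binary digit of $\mu$ to the last
coordinate of each sample in the first block. It does the same with the second digit in the
second block.

Call $z$ typical if two conditions hold. First, for each of its $2J$ samples $(a,b)$, the
integer $\sum_ia_is_i$ lies in its window. Second, in each block, fewer than $J/2$ samples
have $b\ne a\cdot s$. By Hoeffding's inequality, the failure probability is at most
$(4J+2)e^{-8k}$.

When the first condition holds, each bit $b\oplus(a\cdot s)$ agrees with a fixed polynomial of
degree at most $2T+1$. When the second holds, the majorities of these bits in the two blocks
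of $z+\iota(\mu')$ are the digits of $\mu'$. Every function of $2J$ bits has degree at most
$2J$. Composition gives polynomials $P_{s,\mu}$ of degree at most $2J(2T+1)$.
\end{proof}

\section{Full Reduction: Proof of Theorem~\ref{thm:main}}\label{sec:full}

Assume $\LWE(\beta)$, with constant $c$, and set
\[
n=\big\lceil\big((C+3)\log d\,/\,c\big)^{1/\beta}\big\rceil ,
\]
so that $2^{cn^\beta}\ge d^{C+3}$. Implied constants below may depend on $C$ and on the
assumption, but not on $c_0$. For large $d$ we have $(\log d)^{\Omega(1)}\le k\le n$ and
$S=d^{o(1)}$. The pad of Lemma~\ref{lem:lwe} is $d^{C+2}$-secure, and its parameters $N,Q,K$
are $(\log d)^{O(1)}$.

\paragraph{The Dimension}
We have $\log n=O(\log\log d)$ and $\sqrt{nk}=O(\sqrt{c_0}\,\log d/(\log\log d)^2)$. Hence
\[
\log\big(2S(2N+1)^{2K}\big)=k+1+O\big(\sqrt{nk}\,\log^2n\big)
\le\big(O(\sqrt{c_0})+o(1)\big)\log d .
\]
So~\eqref{eq:dim} holds if $c_0$ is small enough and $d$ is large.

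\paragraph{The Gap}
The predictor reads $m\le d^C$ examples. By~\eqref{eq:cost}, a trial has size at most
$d^{C+2}$ and depth $\Delta+(\log d)^{O(1)}$. If $\Gamma$ is true, it succeeds with
probability at least $1/2+1/S$, by Proposition~\ref{prop:true}. If $\Gamma$ is false,
Proposition~\ref{prop:false} bounds the success probability by
\[
\frac12+S\cdot O(\log n)\,e^{-8k}+\frac{S+1}{d^{C+2}}\ \le\ \frac12+\frac1{2S}.
\]
Run $16S^2$ independent trials in parallel, each with fresh keys. Accept if the fraction of
successes is at least $1/2+3/(4S)$. By Hoeffding's inequality, the answer is wrong with
probability at most $e^{-2}<1/3$. The circuit has size at most $d^{C+3}$ and depth
$\Delta+(\log d)^{O(1)}$.

\paragraph{The Case of LPN}
Keep the same $n$ and $k$. Apply Lemma~\ref{lem:lpn} with $k'=\lfloor k^{1/3}\rfloor$ in place
of $k$, and let $S=2^{k'}$. The degree is $O(\sqrt{nk})$, so~\eqref{eq:dim} holds as before.
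The failure probability $O(k')e^{-8k'}$ gives the same gap. This proves
Theorem~\ref{thm:main}.\qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Since $\beta>1/2$, we have $\log d\le(\log S)^{O(1)}$ under either assumption. A constant
advantage exceeds $1/S$ for large $d$. So the circuit of Theorem~\ref{thm:main} has size
$2^{(\log S)^{O(1)}}$ and depth $\Delta+(\log S)^{O(1)}$.

For (a), given an instance with $S'$ gates, take the least sufficiently large $d$ for which
$S\ge S'$. Then $\log d=(\log S')^{O(1)}$. Extend the instance to $S$ gates by copying its
output. The claim follows because $\MCV$ is $\PP$-complete and logspace reductions are in $\NC$.

For (b), sequentiality gives $\Delta+(\log S)^{O(1)}>S^\kappa$. Hence
$\Delta\ge2^{\kappa k-1}$ for large $d$.
\end{proof}

\section{Hardness of High-Accuracy Forster Transforms}\label{sec:forster}

\subsection{From Circuits to Point Sets}

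\paragraph{An Averaging System}
We first turn an instance $\Gamma$ of $\MCV_S$ into numbers
$\xi_0,\dots,\xi_{d-1}\in[0,1]$ defined by $\xi_0=0$, $\xi_1=1$, and
\begin{equation}\label{eq:avg}
\xi_v=\frac12\Big(\max_{j\in U_v}\xi_j+\min_{i\in L_v}\xi_i\Big)\qquad(v\ge2).
\end{equation}
Here $U_v$ and $L_v$ are nonempty sets of earlier indices with $|U_v|+|L_v|\le3$.

Indices $0$ and $1$ represent the two constants. Each gate gets a chain of
$J=\lceil\log S\rceil+2$ new indices and is represented by the last of them. Let $v$ be in the
chain, and let $v^-$ be its predecessor there, with $v^-=0$ for the first. For an OR gate,
$U_v$ holds the representatives of its inputs and $L_v=\{v^-\}$. For an AND gate the two sets
are exchanged.

Each step of a chain halves the distance to the maximum, or the minimum, of the two inputs.
So each gate adds an error of at most $2^{-J}$. It follows that $\xi_{d-1}$ is within $1/4$
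of the value of $\Gamma$. The reduction needs only the sets $U_v,L_v$ and never computes the
$\xi_v$.

\paragraph{The Points}
Let $\Lambda=10d$ and $t_v=2^{-4\Lambda v}$. We create at most $3d$ triples $(i,j,t)$:
\begin{itemize}
\item index $1$ creates $(1,0,2^\Lambda t_1)$ and $(0,1,t_1)$;
\item index $v\ge2$ creates $(v,j,t_v)$ for each $j\in U_v$, and $(i,v,t_v)$ for each $i\in L_v$.
\end{itemize}
Let $e_0,\dots,e_{d-1}$ be the standard basis. A triple $(i,j,t)$ contributes the two points
$e_i\pm te_j$, and we assign them to $i$. We then add copies of each $e_i$ until exactly
$r=6d+1$ points are assigned to $i$. At least one copy is added. Call the resulting multiset
$X$, so that $|X|=rd$.

\begin{lemma}\label{lem:exact}
The multiset $X$ has an exact Forster transform $A_*=\mathrm{diag}(2^{u_v/2})$ with
$|u_v-\Lambda\xi_v|\le2v$ for all $v$. Moreover, let $\theta=2^{-4\Lambda d}$. The graph on
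$f_{A_*}(X)$ that joins $y$ and $y'$ when $|y\cdot y'|\ge\theta$ is connected.
\end{lemma}

\begin{proof}
For $u\in\R^d$ and a triple $(i,j,t)$, put $\rho=t^22^{u_j-u_i}$. Call $\rho/(1+\rho)$ the
\emph{flow} of the triple from $i$ to $j$. Let $F_v(u)$ be the total flow into $v$ minus the
total flow out of $v$.

Apply $A=\mathrm{diag}(2^{u_v/2})$ and normalize. The two points of a triple with flow $p$
then contribute $2(1-p)e_ie_i^\top+2p\,e_je_j^\top$ to the second moment, since their cross
terms cancel. Hence $|X|\,M_A(X)=\mathrm{diag}(r+2F_v(u))$, and we need $F_v(u)=0$ for all $v$.

Let $\Phi(u)=\sum\log(1+\rho)$, summed over the triples, so that
$\partial\Phi/\partial u_v=F_v$. Let $u$ minimize $\Phi$ over the box
$|u_v-\Lambda\xi_v|\le2v$. In this box $|u_i-u_j|\le2\Lambda$. Every triple has
$t\le2^{-3\Lambda}$, so $\rho\le1$, and its flow lies in $[\rho/2,\rho]$.

Fix $v\ge1$. If $v\ge2$, set $h=\frac12(\max_{U_v}\xi_j-\min_{L_v}\xi_i)\ge-1/2$. If $v=1$,
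set $h=1$. Let $\omega=t_v^22^{\Lambda h}$. Suppose that $u_v=\Lambda\xi_v+2v$. Every earlier
index $i$ has $|u_i-\Lambda\xi_i|\le2v-2$. By~\eqref{eq:avg}, or directly when $v=1$, we get
the following bounds.
\begin{itemize}
\item Some triple created by $v$ and directed into $v$ has $\rho\ge4\omega$. Its flow is at
least $2\omega$.
\item At most two triples created by $v$ are directed out of $v$, and each has
$\rho\le\omega/4$.
\item The triples created by later indices have total flow at most
$3d\,t_v^2\,2^{-8\Lambda+2\Lambda}<\omega$. Those created by earlier indices do not involve $v$.
\end{itemize}
Thus $F_v(u)>0$, and decreasing $u_v$ decreases $\Phi$. This is a contradiction. If
$u_v=\Lambda\xi_v-2v$, the same bounds hold with the two directions exchanged. Then
$F_v(u)<0$, again a contradiction.

So $u_v$ is interior to its interval, and $F_v(u)=0$, for every $v\ge1$. Since
$\sum_vF_v=0$, also $F_0(u)=0$. This proves the first claim.

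Every flow $p$ satisfies $1/2\ge p\ge\frac12\,2^{-8\Lambda(d-1)-2\Lambda}\ge\theta^2$. So the
images of the points of a triple $(i,j,t)$ are adjacent to both $e_i$ and $e_j$, which belong
to $f_{A_*}(X)$. Every $v\ge1$ shares a triple with an earlier index. Hence the graph is
connected.
\end{proof}

\subsection{Stability of the Transform}

\begin{lemma}\label{lem:stable}
Let $Y$ be a multiset of unit vectors in $\R^d$ with $M_I(Y)=I/d$, and let
$0<\theta\le d^{-1/2}$. Suppose the graph joining $y,y'\in Y$ when $|y\cdot y'|\ge\theta$ is
connected. If $B$ is an $\eps$-approximate Forster transform of $Y$ with
$\eps<\theta^2/(18(d+1)|Y|)$, then $\sigma_{\max}(B)^2\le3\,\sigma_{\min}(B)^2$.
\end{lemma}

\begin{proof}
By the polar decomposition we may take $B$ to be positive definite. Suppose the conclusion
fails. Since $(1+1/d)^{d-1}<3$, two consecutive eigenvalues of $B^2$ have ratio at least
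$\lambda=1+1/d$. Let $V$ be the span of the eigenvectors above this gap, and let $\Pi$ be the
orthogonal projection onto $V$.

Some $y\in Y$ has projections of length more than $\theta/3$ on both $V$ and $V^\perp$.
Otherwise each point is within $\theta/3$ of one of these subspaces. Two points close to
different subspaces have $|y\cdot y'|\le2\theta/3$. By connectivity, all points are close to
the same one. The second moment along any unit vector of the other is then at most
$\theta^2/9<1/d$, contradicting $M_I(Y)=I/d$.

For $y\in Y$, put $p=\|\Pi y\|_2^2$. The gap gives
\[
\|\Pi f_B(y)\|_2^2\ \ge\ \frac{\lambda p}{\lambda p+1-p}\ \ge\ p+\frac{p(1-p)}{d+1}.
\]
The point found above has $p(1-p)\ge\theta^2/18$. Averaging over $Y$, we obtain
\[
\mathrm{tr}\big(\Pi M_B(Y)\big)\ \ge\ \frac{\dim V}{d}+\frac{\theta^2}{18(d+1)|Y|}.
\]
The left side is at most $(1+\eps)\dim V/d\le\dim V/d+\eps$, a contradiction.
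\end{proof}

\subsection{Proof of Theorem~\ref{thm:forster}}

First let $A$ be any $2^{-100d^2}$-approximate Forster transform of $X$. Then $B=AA_*^{-1}$ is
an equally accurate transform of $Y=f_{A_*}(X)$. Here $\theta^2=2^{-80d^2}$, so
Lemma~\ref{lem:stable} applies. Since $\|Ae_v\|_2^2=2^{u_v}\|Be_v\|_2^2$ and $u_0=0$,
\[
\Big|\log\frac{\|Ae_{d-1}\|_2^2}{\|Ae_0\|_2^2}-\Lambda\xi_{d-1}\Big|
\ \le\ 2(d-1)+\log3\ <\ \frac\Lambda4 .
\]
Therefore
\begin{equation}\label{eq:test}
\Gamma\text{ is true}\quad\Longleftrightarrow\quad
\|Ae_{d-1}\|_2^2>2^{\Lambda/2}\,\|Ae_0\|_2^2 .
\end{equation}

Next, increase the dimension to $D=(101d^2)^{\lceil1/\alpha\rceil}$ and add $r$ copies of each
new basis vector. The enlarged multiset has the exact transform $A_*\oplus I$. Let $A'$ be any
$\eps$-approximate transform of it, where $\eps=2^{-D^\alpha}\le2^{-101d^2}$.

The matrix $\sum_{x\in X}f_{A'}(x)f_{A'}(x)^\top$ is at most $(1+\eps)rI$ and has trace $rd$.
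It is supported on the $d$-dimensional space $A'\R^d$. Its eigenvalues on that space therefore
lie in $[(1-d\eps)r,(1+\eps)r]$. Identify this space isometrically with $\R^d$. The first $d$
columns of $A'$ then form a $d\eps$-approximate transform of $X$, and $d\eps\le2^{-100d^2}$.
So~\eqref{eq:test} holds for $A'$.

Finally, multiply the $j$-th point by $j\,2^{4\Lambda d}$. This makes the points distinct and
integral, and does not change their normalized images. The points can be written down in
$\NC$, and the test~\eqref{eq:test} is in $\NC$. \qed

\section{Conclusions and Open Problems}\label{sec:conc}

Improper hypotheses allowed~\cite{DTK23} to learn halfspaces in strongly polynomial time
without solving LP. Under Assumption~\ref{ass:crypto} with $\beta>1/2$, they give no
comparable shortcut for parallel time: a learner of polynomial size and polylogarithmic depth
would put all of $\PP$, including LP, in polylogarithmic depth and quasi-polynomial size.
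Several questions remain.
\begin{itemize}
\item Can the bound $d^{\Omega(1/(\log\log d)^4)}$ be raised to $d^{\Omega(1)}$ under similar
assumptions? The loss comes from the factor $\log^2n$ in $K\log N$ for the pad of
Lemma~\ref{lem:lwe}.
\item Does a similar bound hold for halfspaces with inverse polynomial margin, the setting
of~\cite{LS13}?
\item Can the cryptographic assumption be removed, or weakened to allow $\beta\le1/2$?
\end{itemize}

\end{document}
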